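# Estimating Cluster Sizes in Planted Partitions Below the Recovery Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In the planted partition model with constant edge probabilities, the known efficient algorithms find only clusters of size $\Omega(\sqrt n)$. We ask what can be learned efficiently about the *sizes* of smaller clusters. Assuming the planted clique hypothesis, we show that the answer is a finite list of power sums, all of which can be read from the degree sequence. Our lower bound applies to any two sequences of cluster sizes up to $n^{1/2-\epsilon}$, provided that a fraction of the vertices, which may tend to 0, are singletons.

As a consequence, the sizes and multiplicities of $K$ "superclusters" can be estimated efficiently above cluster size $n^{(K-1)/(2K-1)}$ and not below it. We also determine the best constant to which the number of clusters can be approximated. Above size $n^{1/3}$, the same guarantees can be obtained without knowing the edge probabilities.

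## 1 Introduction

In the *planted partition model*, a hidden partition of $n$ vertices into clusters determines a random graph. Two vertices are adjacent with probability $p$ if they share a cluster and with probability $q<p$ if they do not. Cole's iterated projection algorithm [3], which extends [4], recovers the partition when the clusters have size $\Omega(\sqrt n)$ and fall into $K$ well separated *superclusters*, each made of clusters of nearly equal size. Before it looks for any cluster, the algorithm must know how many clusters each supercluster contains and roughly how large they are. It gets this information from the spectrum, with an error of order $\sqrt n$ in the sizes.

This paper is about that preliminary step. Finding clusters much smaller than $\sqrt n$ is believed to be hard. *Can their sizes and numbers still be estimated, and does the answer depend on $K$?*

We show that there is an infinite sequence of thresholds
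$$\theta_j:=n^{(j-1)/(2j)},\qquad j=1,2,\ldots$$
Each time the clusters grow past one of them, efficient algorithms gain exactly one more moment of the size distribution. The first few steps are as follows.

| Cluster size | What becomes possible |
|---|---|
| $\theta_2=n^{1/4}$ | telling a uniform partition from a nonuniform one |
| $\theta_3=n^{1/3}$ | estimating two superclusters |
| $\theta_4=n^{3/8}$ | telling two superclusters from three |
| $\theta_5=n^{2/5}$ | estimating three superclusters |

The algorithms are simple. Most of our work goes into showing, by reduction from planted clique, that no polynomial-time algorithm does better.

### 1.1 Outline

Section 2 defines the problem, Section 3 reviews earlier work, and Section 4 describes superclusters below $\sqrt n$. Section 5 gives the algorithm and the main theorems, which are proved in Sections 6–9. Section 10 treats unknown $p$ and $q$, and Section 11 discusses random symmetric matrices and two remaining questions.

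## 2 The size estimation problem

**Definition 1 (Planted partition model).** Fix constants $0<q<p\le1$ and a partition $\mathcal C$ of $[n]$ into clusters of sizes $s_1\ge\dots\ge s_k$. In a graph $\hat G\sim\mathcal G(n,\mathcal C,p,q)$, the edges appear independently, with probability $p$ inside clusters and $q$ between them. A cluster of size 1 is a *singleton*.

**Problem 1 (Size estimation).** Given $\hat G$, learn as much as possible about $s_1,\ldots,s_k$.

Until Section 10 we assume that $p$ and $q$ are known.

A *test* is a randomized circuit that accepts or rejects a graph. We identify it with its acceptance probability $f(G)\in[0,1]$. Write $\mathrm E_{\mathcal C}f$ for the expectation when $\hat G\sim\mathcal G(n,\mathcal C,p,q)$ has its vertices randomly relabeled. The *advantage* of $f$ for two partitions $\mathcal C,\mathcal D$ is $|\mathrm E_{\mathcal C}f-\mathrm E_{\mathcal D}f|$. Our tests sometimes toss coins with real biases. Computing these to polynomially many bits causes an exponentially small error, which we ignore.

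Fix a constant $0<r\le q/p$. If $q\ge p/2$, we may take $r=1/2$. Our lower bounds assume the usual nonuniform planted clique hypothesis at density $r$.

**Hypothesis PC.** Let $\epsilon>0$ and $t_N\le N^{1/2-\epsilon}$. No tests of size $N^{O(1)}$ distinguish $\mathcal G(N,r)$ from $\mathcal G(N,r)$ with a clique planted on $t_N$ random vertices with advantage tending to 1, even along a subsequence of $N$.

## 3 Earlier work

The separation between superclusters is now known to be unnecessary for recovering large clusters [10]. With unlimited time, equal clusters of logarithmic size can already be recovered [2]. Kothari, Vempala, Wein and Xu [8] showed that planted clique implies hardness of recovery below $\sqrt n$ when enough vertices are singletons. Their reduction reveals all clusters but one, and we use this idea as well.

Rush, Skerman, Wein and Yang [13] asked whether counting communities is easier than finding them. For a fixed number of communities in their model, and for low-degree polynomial tests, it is not; see [14] for the sharp constant. For many clusters, [8] finds the low-degree threshold for testing between two *uniform* partitions, where counting edges is optimal. The exponents $1/4$ and $1/3$ also occur there, in tests of modified planted models against $\mathcal G(n,1/2)$. Star counts are known to be optimal among constant-degree polynomials for testing a planted subgraph against an Erdős–Rényi graph [17].

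The closest work in technique is that of Nagda and Raghavendra [11], which builds on Hirahara and Shimizu [7]. Under the planted clique hypothesis, they show that efficient tests detect one clique no better than constant-degree polynomials do. Lemmas 2 and 3 below adapt their method to several cliques of fixed sizes. Their bound on the advantage for one clique of size $t$ is $O(t^2/n)$. Summing it over the clusters gives $\sum s_i^2/n$, which is useless once the clusters cover a constant fraction of the vertices. Our main step, in Section 8, exchanges polynomially many clusters while keeping all the cancellations between them.

On the algorithmic side we use the method of moments, as in [1] for networks. The exponent in Theorem 2 corresponds to the rate $n^{-1/(4K-2)}$ for mixtures of $K$ Gaussians [6, 16]. The use of Chebyshev polynomials in Theorem 3 follows work on support size estimation [15].

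## 4 Superclusters below $\sqrt n$

**Definition 2 (Profile).** Let $s=s(n)\to\infty$. A sequence of partitions has *profile $\mu$ at scale $s$* if $s_1=O(s)$ and the size of the cluster containing a random vertex, divided by $s$, converges in distribution to $\mu$. It has *$K$ superclusters* if $\mu$ consists of exactly $K$ atoms $x_1,\ldots,x_K>0$.

If $x_i$ has mass $w_i$, then the $i$th supercluster consists of $k_i\sim w_in/(x_is)$ clusters of size $\sim x_is$. The definition leaves $o(n)$ vertices unaccounted for, and these may be singletons.

### 4.1 Notation

- $(t)_m:=t(t-1)\cdots(t-m+1)$ and $\delta:=p-q$.
- $\sigma_m=\sigma_m(\mathcal C):=\sum_i(s_i)_m$, for $m\ge2$. We call these the *power sums* of $\mathcal C$. Singletons do not contribute to them. For a sequence with profile $\mu$,
$$\frac{\sigma_{j+1}}{ns^j}\to\int x^j\,d\mu.\tag{1}$$
- $(\hat a_{uv})$ is the adjacency matrix of $\hat G$.
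- For a fixed graph $F$ with $e(F)$ edges, the *centered count* is
$$Z_F(x):=\sum_{\phi:V(F)\hookrightarrow[n]}\ \prod_{uv\in E(F)}(\hat a_{\phi(u)\phi(v)}-x).$$
- "a.s." means with probability $1-o(1)$, and $x\ll y$ means $x/y\to0$. The symbols $O_P$ and $o_P$ denote orders in probability.

## 5 The algorithm

The algorithm estimates moments from the degrees and then applies Prony's classical method.

**Algorithm 1 (Superclusters from degrees).** Given $\hat G$ and $K$:

1. Let $\hat m_0:=1$, and for $j=1,\ldots,2K-1$ let
$$\hat m_j:=\frac{j!}{n\delta^j}\sum_{u}\sum_{l=0}^j\binom{\deg u}{l}\binom{n-1-\deg u}{j-l}(1-q)^l(-q)^{j-l}.$$
2. Solve $\sum_{l=0}^{K-1}\alpha_l\hat m_{i+l}=-\hat m_{i+K}$, $0\le i<K$, for $\alpha_0,\ldots,\alpha_{K-1}$.
3. Let $\hat s_1,\ldots,\hat s_K$ be the roots of $x^K+\sum_l\alpha_lx^l$.
4. Solve $\sum_i\hat w_i\hat s_i^{\,j}=\hat m_j$, $0\le j<K$, for $\hat w_1,\ldots,\hat w_K$.
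5. Output the sizes $\hat s_i$ and multiplicities $\hat k_i:=n\hat w_i/\hat s_i$.

It runs in time $O(n^2)$. Our main result says that Step 1, run for enough values of $j$, extracts all the information about the sizes that can be extracted efficiently.

**Theorem 1.** *Fix $0<\epsilon<1/2$ and $b\ge1$. There are constants $d$ and $\Gamma$ with the following property. Let $\mathcal C,\mathcal D$ be partitions of $[n]$ whose clusters have size at most $n^{1/2-\epsilon}$, and let*
$$\Delta:=\max_{2\le m\le d}\frac{|\sigma_m(\mathcal C)-\sigma_m(\mathcal D)|}{n^{m/2}}.$$

a) *Some polynomial-size test that uses only the degree sequence has advantage at least $\Delta^2/(\Delta^2+\Gamma)$.*

b) *Assume PC, fix $a$, and let $n$ be sufficiently large. If $\mathcal C$ and $\mathcal D$ each have at least $\beta n$ singletons, where $\beta\ge n^{-\epsilon}$, then every test of size at most $n^a$ has advantage at most $\Gamma\beta^{-d/2}\Delta+n^{-b}$.*

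Thus, for constant $\beta$, all efficient tests have vanishing advantage if and only if $\Delta\to0$. Taking $\mathcal D$ to consist of singletons gives the threshold $ks^2\asymp n$ for detecting $k$ disjoint $s$-cliques with $s\le n^{1/2-\epsilon}$, as conjectured in [9]. Our interest is in the case where both partitions are far from trivial.

**Theorem 2.** *Fix $K\ge2$, and let $1\ll s\le\sqrt n$.*

a) *If $s\gg n^{(K-1)/(2K-1)}$, then for every sequence with $K$ superclusters at scale $s$, Algorithm 1 a.s. finds all $K$ sizes and multiplicities within a factor $1+o(1)$.*

b) *Assume PC and $s\ll n^{(K-1)/(2K-1)}$. For any $0<y_0<\dots<y_{2K-1}$ there are two sequences with $K$ superclusters, one with atoms $y_0,y_2,\ldots$ and one with atoms $y_1,y_3,\ldots$, for which all polynomial-size tests have advantage $o(1)$.*

Even without superclusters we can try to count the clusters. Let $T_j$ be the $j$th Chebyshev polynomial.

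**Theorem 3.** *Fix $L>1$ and $J\ge1$, and let $\theta_J\ll s\ll\theta_{J+1}$. Consider sequences of partitions with $o(n)$ singletons whose other clusters have sizes in $[s,Ls]$. Let $k^*$ be the number of these other clusters, and let*
$$\eta:=1\Big/T_{J+1}\Big(\frac{L+1}{L-1}\Big).$$

a) *Given $s$ and $L$, one can a.s. estimate $k^*$ with relative error $\eta+o(1)$ in time $O(n^2)$.*

b) *Assume PC and fix $\eta'<\eta$. No polynomial-size estimator has relative error at most $\eta'$ with probability at least $2/3$ on all such sequences.*

For example, let $L=2$. The best efficient relative error is $1/17$ below $n^{1/4}$, then $1/99$ up to $n^{1/3}$, then $1/577$ up to $n^{3/8}$, and so on.

## 6 Centered subgraph counts

All of our upper bounds come from the following estimate.

**Lemma 1.** *Let $F$ be a fixed graph with $m$ vertices and $c$ components. Suppose $s_1=O(s)$, where $1\le s\le\sqrt n$. Then*
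$$\mathrm E[Z_F(q)^2]^{1/2}=O\big((n/s)^cn^{m/2}\big).$$
*If $F$ is connected and $m\ge2$, then $\mathrm E\,Z_F(q)=\delta^{e(F)}\sigma_m$ and $\mathrm{Var}\,Z_F(q)=O(n^m)$.*

*Proof.* Write $\hat a_{uv}-q=b_{uv}+\xi_{uv}$, where $b_{uv}$ is $\delta$ inside clusters and 0 between them. The $\xi_{uv}$ are independent and centered. Expanding the product gives $Z_F(q)=\sum_{S\subseteq E(F)}Y_S$, where $Y_S$ takes the factor $\xi$ on the edges of $S$ and $b$ on the others.

Suppose that $S$ misses $w$ vertices of $F$ and has no edge in $c_S$ of the components. Fix $\phi$ on the vertices that $S$ covers, and count the extensions with a nonzero product. An uncovered vertex in a component meeting $S$ is joined to a covered vertex by edges outside $S$, so it has $O(s)$ possible images. A component with $v$ vertices and no edge of $S$ has $O(ns^{v-1})$ possible images. Hence there are $O((n/s)^{c_S}s^w)$ extensions.

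So $Y_S$ is a combination of at most $n^{m-w}$ orthogonal monomials in the $\xi_{uv}$, each with coefficient $O((n/s)^{c_S}s^w)$. As $s\le\sqrt n$,
$$\mathrm E[Y_S^2]^{1/2}=O\big((n/s)^{c_S}s^wn^{(m-w)/2}\big)=O\big((n/s)^{c_S}n^{m/2}\big).$$
This proves the first claim. If $F$ is connected, then $Y_\emptyset=\delta^{e(F)}\sigma_m$, and every other $Y_S$ is centered and has $c_S=0$. ∎

Observe that $n\delta^j\hat m_j=Z_F(q)$, where $F$ is the star with $j$ leaves. Therefore
$$\frac{\hat m_j}{s^j}=\frac{\sigma_{j+1}}{ns^j}+O_P\big((\theta_j/s)^j\big).\tag{2}$$

*Proof of Theorem 1a).* The constant $d$ will be fixed in Section 8. Assume $\Delta>0$, and let $m$ attain the maximum in its definition. Shift $\hat m_{m-1}/n^{m/2-1}$ by a constant to get a statistic $X$ whose means under the two partitions are $\pm\Delta/2$. By Lemma 1, its variances are at most a constant $V$.

Let $R:=(V+\Delta^2/4)/\Delta$, and let $X'$ be $X$ clipped to $[-R,R]$. Accept with probability $\frac12+\frac{X'}{2R}$. Since $|X-X'|\le X^2/(4R)$, clipping moves each mean by at most $\Delta/4$. The advantage is thus at least $\Delta/(4R)=\Delta^2/(\Delta^2+4V)$. ∎

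## 7 Efficient tests on a few clusters

In Sections 7 and 8 we assume PC and take $p=1$ and $q=r$. This loses nothing. Given a graph from this model, keep each edge with probability $p$ and fill each non-edge with probability $(q-rp)/(1-r)$. The result has parameters $p,q$ and the same partition. We also assume that every test first shuffles the vertices, so that $f$ is invariant under isomorphism.

We describe a partition by the *list* $\mathbf t$ of its cluster sizes other than 1. Write $|\mathbf t|$ for the sum of the entries and $\mathbf t+\mathbf u$ for concatenation. We write $\mathrm E_{\mathbf t}$ as before, and $\mathrm E_0$ for the empty list. The number of vertices is always the number that the function being averaged takes as input. For graphs on $N$ vertices, a list is *$(g,\epsilon)$-small* if it has at most $g$ entries, each at most $N^{1/2-\epsilon}$. Throughout, $0<\epsilon<1/2$.

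Let $f$ be a test on $n$ vertices, and let $|\mathbf u|\le n-N$. The *padded test* $f^{\mathbf u}$ takes a graph on $N$ vertices and adjoins $n-N$ new vertices containing disjoint cliques with sizes $\mathbf u$. It includes all other new edges independently with probability $r$ and runs $f$. Then
$$\mathrm E_{\mathbf t}f^{\mathbf u}=\mathrm E_{\mathbf u+\mathbf t}f.\tag{3}$$

Our first lemma says that planting a few cliques cannot make an efficiently recognizable rare event much more likely.

**Lemma 2.** *Fix $\epsilon,g,a,b$. For all large $N$, every test $f$ of size at most $N^a$ and every $(g,\epsilon)$-small $\mathbf t$ satisfy*
$$\mathrm E_{\mathbf t}f\le N^{2g}\,\mathrm E_0f+N^{-b}.$$

The proof is in Appendix A.

For a set $H$ of pairs, let $V(H)$ be the set of vertices it covers, and let $v(H):=|V(H)|$. With $G_e$ the indicator of the edge $e$, the functions
$$\chi_H(G):=\prod_{e\in H}\frac{G_e-r}{\sqrt{r(1-r)}}$$
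form an orthonormal basis under $\mathrm E_0$. Write $f=\sum_H\hat f(H)\chi_H$, and let $f_{\le D}$ be the part with $v(H)\le D$. By invariance, $\hat f(H)$ depends only on the isomorphism type of $H$.

**Lemma 3.** *Fix $\epsilon,g,a,b$ and an integer $D\ge(2g+2b+1)/\epsilon$. For all large $N$, every test $f$ of size at most $N^a$ and every $(g,\epsilon)$-small $\mathbf t$ satisfy $|\mathrm E_{\mathbf t}(f-f_{\le D})|\le N^{-b}$.*

*Proof.* Let $N_0:=\lceil N^{1-\epsilon}\rceil$. Then $\mathbf t$ is $(g,\epsilon/2)$-small for graphs on $N_0$ vertices. For a graph $G_0$ on $[N_0]$, let $h(G_0)$ be the expectation of $f-f_{\le D}$ over extensions of $G_0$ to $[N]$ by independent edges of probability $r$. Thus
$$h=\sum_{V(H)\subseteq[N_0],\ v(H)>D}\hat f(H)\chi_H.$$
By invariance, $\mathrm E_{\mathbf t}h=\mathrm E_{\mathbf t}(f-f_{\le D})$. Among the copies of a graph with $v$ vertices, a fraction at most $(N_0/N)^v$ lie in $[N_0]$. Hence $\mathrm E_0h^2\le(2N^{-\epsilon})^D$.

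We can estimate $h(G_0)$ efficiently. Run the test on $N^D$ independent extensions, take the fraction of runs that accept, and subtract
$$\sum_{V(H)\subseteq[N_0],\ v(H)\le D}\hat f(H)\chi_H(G_0).$$
This sum has $O(N^D)$ bounded terms, and its coefficients can be built into the circuit. The resulting estimate $\tilde h$ has mean $h(G_0)$ and variance at most $N^{-D}$, and $|\tilde h|\le R:=N^{D+1}$.

Let $f^*$ be the test that accepts with probability $\tilde h^2/R^2$. It has size $N_0^{O(1)}$, and
$$h^2\le R^2f^*\le h^2+N^{-D}.$$
Apply Lemma 2 to $f^*$, with an exponent large enough that its additive error is at most $R^{-2}N^{-2b-1}$. We get
$$\mathrm E_{\mathbf t}h^2\le N^{2g}\big((2N^{-\epsilon})^D+N^{-D}\big)+N^{-2b-1}\le N^{-2b}.$$
The lemma follows by Cauchy–Schwarz. ∎

Next we compute how $\mathrm E_{\mathbf t}f_{\le D}$ depends on $\mathbf t$. Fix disjoint sets with sizes $\mathbf t$. For a nonempty graph $H$ without isolated vertices, let $Q_H(\mathbf t)$ count the injections of $V(H)$ that map each component into one of these sets.

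**Lemma 4.** *$Q_H$ is a linear combination of products $\sigma_{m_1}\cdots\sigma_{m_l}$ with all $m_i\ge2$ and $\sum m_i\le v(H)$. The coefficients depend only on $H$.*

*Proof.* We use induction on the number of components. If $H$ is connected, then $Q_H=\sigma_{v(H)}$. Otherwise write $H=H_1\sqcup H_2$, with $H_2$ connected. The product $Q_{H_1}Q_{H_2}$ counts pairs of injections. Sort the pairs according to which vertices of $H_1$ and $H_2$ have the same image. Pairs with no coincidence contribute $Q_H$. Each other pattern contributes $Q_{H'}$, where $H'$ is obtained from $H$ by identifying those vertices. Such an $H'$ has fewer components and fewer vertices than $H$, so we may solve for $Q_H$. ∎

For an integer $d\ge2$, define
$$z(\mathbf t):=\big(\sigma_m(\mathbf t)/N^{m/2}\big)_{m=2}^d\in\mathbb R^{d-1}.$$
Note that $z(\mathbf t+\mathbf u)=z(\mathbf t)+z(\mathbf u)$.

**Lemma 5.** *Fix $\epsilon,g,a,b$ and an integer $d\ge\max\{2,b/\epsilon\}$. For all large $N$ and every test $f$ of size at most $N^a$, there is a polynomial $P$ of degree at most $d$ such that*
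$$|\mathrm E_{\mathbf t}f-P(z(\mathbf t))|\le N^{-b}$$
*for all $(g,\epsilon)$-small $\mathbf t$. The coefficients of $P$ are bounded in terms of $d$ and $r$ alone.*

*Proof.* By Lemma 3, for a large constant $D\ge d$ we may replace $f$ by $f_{\le D}$ at a cost of $N^{-b-1}$.

Given the cliques, $\chi_H$ has mean 0 unless each component of $H$ lies in a clique. In that case it equals $\lambda^{|H|}$, where $\lambda:=\sqrt{(1-r)/r}$. So $\mathrm E_{\mathbf t}\chi_H=\lambda^{|H|}Q_H(\mathbf t)/(N)_v$, with $v=v(H)$.

There are at most $N^v$ copies of $H$, and $\sum\hat f(H)^2\le1$. By Cauchy–Schwarz, the coefficients of the copies sum to at most $N^{v/2}$ in absolute value. Summing over isomorphism types,
$$\mathrm E_{\mathbf t}f_{\le D}=\hat f(\emptyset)+\sum_{2\le v(H)\le D}c_H\frac{Q_H(\mathbf t)}{N^{v(H)/2}},\qquad |c_H|\le2\lambda^{|H|}.$$
Since $Q_H\le(gN^{1/2-\epsilon})^{v(H)}$, the terms with $v(H)>d$ contribute $O(N^{-\epsilon(d+1)})=o(N^{-b})$. By Lemma 4, the remaining terms form a polynomial in $z(\mathbf t)$ of the required kind. ∎

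## 8 Exchanging many clusters

Lemma 5 allows only a bounded number of clusters, while $\mathcal C$ and $\mathcal D$ may differ in polynomially many. We get around this by applying it at every point of a path from $\mathcal C$ to $\mathcal D$ and showing that the resulting polynomials fit together.

Assume the hypotheses of Theorem 1b), and fix a test $f$. Set
$$N:=\lfloor\beta n/2\rfloor,\qquad s:=\lceil n^{1/2-\epsilon}\rceil,\qquad d:=\lceil3(2b+4)/\epsilon\rceil.$$
For large $n$ we have $N\ge n^{1-\epsilon}/3\ge\sqrt n$ and $ds\le N^{1/2-\epsilon/3}$.

For each list $\mathbf u$ with $|\mathbf u|\le n-N$, apply Lemma 5 to $f^{\mathbf u}$, with parameters $\epsilon/3$, $g=d^2$ and $2b+4$. By (3), we get a polynomial $P_{\mathbf u}$ with bounded coefficients such that
$$|\mathrm E_{\mathbf u+\mathbf t}f-P_{\mathbf u}(z(\mathbf t))|\le n^{-b-2}\tag{4}$$
whenever $\mathbf t$ has at most $d^2$ entries, each at most $ds$. Define the box
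$$\mathcal R:=\big\{z:\ |z_m|\le2d\,(s/\sqrt N)^m\text{ for }2\le m\le d\big\}.$$
Most points of $\mathcal R$ are not the power sums of any list. The next lemma shows that neighboring polynomials nevertheless agree on all of it.

**Lemma 6.** *Let $\mathbf u'=\mathbf u+(t)$, where $2\le t\le s$ and $|\mathbf u'|\le n-N$. Then, uniformly for $z\in\mathcal R$,*
$$P_{\mathbf u'}(z)=P_{\mathbf u}\big(z+z(t)\big)+O(n^{-b-2}).$$

*Proof.* Let $\Psi(z):=P_{\mathbf u'}(z)-P_{\mathbf u}(z+z(t))$. For $\mathbf h\in\{0,\ldots,d\}^{d-1}$, let $\mathbf t_{\mathbf h}$ be the list with $h_j$ entries equal to $js$, for $j=1,\ldots,d-1$. By (4), both terms of $\Psi(z(\mathbf t_{\mathbf h}))$ are within $n^{-b-2}$ of $\mathrm E_{\mathbf u'+\mathbf t_{\mathbf h}}f$. So $|\Psi|\le2n^{-b-2}$ at these points.

Now $z(\mathbf t_{\mathbf h})=\Lambda\mathbf h$, where $\Lambda$ is the square matrix with entries
$$\Lambda_{mj}=(s/\sqrt N)^m\cdot\frac{(js)_m}{s^m},\qquad 2\le m\le d,\quad1\le j\le d-1.$$
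The second factor tends to $j^m$, and the matrix $(j^m)$ is invertible, being a Vandermonde matrix with rescaled columns. Hence $\Lambda^{-1}\mathcal R$ is bounded in terms of $d$.

The polynomial $\mathbf h\mapsto\Psi(\Lambda\mathbf h)$ has degree at most $d$ and is $O(n^{-b-2})$ on the grid $\{0,\ldots,d\}^{d-1}$. By Lagrange interpolation in each variable, it is $O(n^{-b-2})$ on $\Lambda^{-1}\mathcal R$. ∎

We need a path along which the power sums stay close to a straight line. This is provided by the Steinitz lemma.

**Lemma 7 ([5]).** *For any norm on $\mathbb R^d$, a finite family of vectors of norm at most 1 with sum 0 can be ordered so that every partial sum has norm at most $d$.*

*Proof of Theorem 1b).* Identify $\mathcal C$ and $\mathcal D$ with their lists. We turn $\mathcal C$ into $\mathcal D$ by deleting each entry of $\mathcal C$ and inserting each entry of $\mathcal D$. This takes $I\le n$ operations, and we may assume $I>0$.

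To the insertion of $t$ assign the vector $((t)_m/s^m)_{m=1}^d\in[0,1]^d$, and to its deletion assign the negative of this vector. Subtract the average of all $I$ vectors from each. Lemma 7, for the maximum norm, gives an order in which all partial sums have norm at most $2d$. Performing the operations in this order produces lists $\mathcal C=\mathbf u_0,\mathbf u_1,\ldots,\mathbf u_I=\mathcal D$.

The coordinate $m=1$ shows that
$$|\mathbf u_i|\le\max\{|\mathcal C|,|\mathcal D|\}+2ds\le n-2N+2ds\le n-N,$$
so every $P_{\mathbf u_i}$ is defined. Let $\omega:=(z(\mathcal D)-z(\mathcal C))/I$. The other coordinates show that
$$e_i:=z(\mathcal C)+i\omega-z(\mathbf u_i)\in\mathcal R.$$

Put $\Phi_i:=P_{\mathbf u_i}(e_i)$. As $e_0=e_I=0$, by (4) the numbers $\Phi_0$ and $\Phi_I$ are within $n^{-b-2}$ of $\mathrm E_{\mathcal C}f$ and $\mathrm E_{\mathcal D}f$.

If $\mathbf u_{i+1}=\mathbf u_i+(t)$, then $e_{i+1}+z(t)=e_i+\omega$, so Lemma 6 gives
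$$\Phi_{i+1}=P_{\mathbf u_i}(e_i+\omega)+O(n^{-b-2}).$$
For a deletion we similarly get $\Phi_i=P_{\mathbf u_{i+1}}(e_{i+1}-\omega)+O(n^{-b-2})$. Since $s/\sqrt N\to0$, all these arguments lie in $[-1,1]^{d-1}$. There the polynomials have a common Lipschitz constant $\Gamma_1=\Gamma_1(d,r)$. So in both cases
$$|\Phi_{i+1}-\Phi_i|\le\Gamma_1\|\omega\|_1+O(n^{-b-2}).$$
Summing over $i$ and using $N\ge\beta n/3$,
$$|\mathrm E_{\mathcal C}f-\mathrm E_{\mathcal D}f|\le\Gamma_1\|z(\mathcal C)-z(\mathcal D)\|_1+O(n^{-b-1})\le\Gamma_1d\,(3/\beta)^{d/2}\Delta+n^{-b}.\qquad∎$$

## 9 Estimating superclusters and counting clusters

We return to general $p$ and $q$. The lower bounds in Theorems 2 and 3 both come from the following construction.

**Lemma 8.** *Assume PC. Fix $j\ge2$ and $0<y_0<\dots<y_j$. Let $1\ll s\ll\theta_j$, and let $t_i\sim y_is$ be integers. There are sequences of partitions $\mathcal C,\mathcal D$, each with $o(n)$ singletons, such that:*

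- *the other clusters of $\mathcal C$ have sizes $t_i$ with $i$ even, and those of $\mathcal D$ have sizes $t_i$ with $i$ odd;*
- *their profiles $\mu,\nu$ have atoms at exactly the corresponding $y_i$ and have the same first $j-1$ moments;*
- *every polynomial-size test has advantage $o(1)$.*

*Proof.* Let $w_i$ be proportional to $\prod_{l\ne i}|t_i-t_l|^{-1}$, normalized so that $\sum w_i=2$. The $j$th divided difference of a polynomial $\pi$ of degree less than $j$ vanishes, so
$$\sum_i(-1)^iw_i\,\pi(t_i)=0.\tag{5}$$
In particular, the even-indexed and odd-indexed weights each sum to 1. Each $w_i$ tends to a positive limit.

For a number $\beta\to0$ chosen below, take $\lfloor(1-\beta)nw_i/t_i\rfloor$ clusters of size $t_i$. Put these in $\mathcal C$ for even $i$ and in $\mathcal D$ for odd $i$, and let the remaining vertices be singletons. The first two claims follow from (5).

For $2\le m\le j$, apply (5) to $\pi(t)=(t)_m/t$. Only the rounding remains, so $|\sigma_m(\mathcal C)-\sigma_m(\mathcal D)|=O(s^m)$. For $m>j$, both power sums are $O(ns^{m-1})$. Thus in Theorem 1, with $\epsilon=1/(2j)$ and $b=1$, we have $\Delta=O(\zeta)$ uniformly in $\beta$, where
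$$\zeta:=s^2/n+(s/\theta_j)^j\to0.$$
Take $\beta:=\max\{n^{-\epsilon},\zeta^{1/d}\}$. The advantage is then $O(\sqrt\zeta+1/n)$. ∎

*Proof of Theorem 2.* The threshold in the statement is $\theta_{2K-1}$, so part b) is Lemma 8 with $j=2K-1$.

For part a), (1) and (2) show that $\hat m_j/s^j\to\int x^jd\mu$ in probability for $j\le2K-1$. Replacing each $\hat m_j$ by $\hat m_j/s^j$ divides the roots in Step 3 by $s$ and leaves the weights unchanged.

Suppose the exact moments of $\mu$ are used. The matrix in Step 2 is then positive definite, because $\mu$ has $K$ atoms. The solution is the coefficient vector of $\prod_i(x-x_i)$, since this polynomial vanishes on the support of $\mu$. Its roots are simple, and Step 4 is an invertible Vandermonde system whose solution is the vector of masses. So the output is correct at the exact moments and is continuous near them. ∎

The remaining rows of the table in Section 1 follow in the same way. A profile with $K$ atoms $x_i$ differs from every other profile in one of its first $2K$ moments. Indeed, a profile with the same moments integrates $\prod_i(x-x_i)^2$ to 0, so it is supported on the $x_i$, and the moments then determine its masses. By (2), the two profiles can be told apart when $\theta_{2K}\ll s\le\sqrt n$. When $1\ll s\ll\theta_{2K}$, Lemma 8 with $j=2K$ gives indistinguishable sequences with $K+1$ and $K$ superclusters.

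*Proof of Theorem 3.* Define a polynomial $\Pi(x)=\sum_{j=0}^J\pi_jx^j$ by
$$1-x\Pi(x)=\eta\,T_{J+1}\Big(\frac{L+1-2x}{L-1}\Big).$$
This is possible because the right side equals 1 at $x=0$. On $[1,L]$ we have $|1-x\Pi(x)|\le\eta$. There are also points $1=y_0<\dots<y_{J+1}=L$ at which $1-y_i\Pi(y_i)=(-1)^i\eta$.

For part a), let $\hat k:=\frac ns\sum_j\pi_j\hat m_j/s^j$, with $\hat m_j$ as in Algorithm 1. By (2), and since there are $o(n)$ singletons,
$$\hat k=\sum_{i:\,s_i>1}\frac{s_i}s\,\Pi\Big(\frac{s_i}s\Big)+o_P(n/s).$$
Each of the $k^*=\Theta(n/s)$ terms is within $\eta$ of 1, which proves the claim.

For part b), apply Lemma 8 with $j=J+1$, these points $y_i$, and integers $t_i\in[s,Ls]$. The profiles have the same first $J$ moments, so
$$(1-\eta)\int\frac{d\mu}x=\int\Pi\,d\mu=\int\Pi\,d\nu=(1+\eta)\int\frac{d\nu}x.$$
Hence $k^*(\mathcal C)/k^*(\mathcal D)\to(1+\eta)/(1-\eta)$. For large $n$, no number is within relative error $\eta'$ of both counts. An estimator as in b) would therefore give a test with advantage at least $1/3$, a contradiction. ∎

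## 10 Unknown $p$ and $q$

It was suggested in [3, Section 10.2] that subgraph densities might reveal $p$, $q$ and the cluster sizes. They do, well below the recovery threshold.

**Theorem 4.** *Let $n^{1/3}\ll s\le\sqrt n$. Suppose that $s_1=O(s)$ and that $\Omega(n)$ vertices lie in clusters of size $\Omega(s)$. From $\hat G$ alone, in polynomial time, one can a.s. estimate $p$, $q$, and any fixed $\sigma_{j+1}$ with $s\gg\theta_j$, within a factor $1+o(1)$.*

We may use these estimates of $\sigma_{j+1}/n$ in place of $\hat m_j$. So the thresholds in Theorem 2, and the constants in Theorem 3 for $J\ge3$, do not change when $p$ and $q$ are unknown.

*Proof.* The assumptions give $\sigma_m=\Theta(ns^{m-1})$ for each fixed $m$. Let $\bar p$ be the edge density of $\hat G$, and let $\tau:=\bar p-q=Z_{K_2}(q)/(n)_2$. By Lemma 1, $\tau=(1+o_P(1))\,\delta\sigma_2/n^2$, which has order $s/n$.

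Let $F$ be connected and bridgeless, with $m\ge3$ vertices. Expanding over spanning subgraphs,
$$Z_F(\bar p)=\sum_{F'\subseteq F}(-\tau)^{e(F)-e(F')}Z_{F'}(q).$$
Deleting $l\ge1$ edges from $F$ leaves at most $l$ components. By Lemma 1, each term with $F'\ne F$ is therefore $O_P((s/n)^l(n/s)^ln^{m/2})$. Hence
$$Z_F(\bar p)=\delta^{e(F)}\sigma_m+O_P(n^{m/2}).\tag{6}$$

Let $F_m$ be the $m$-cycle, and let $F_4^+$ be the 4-cycle with a chord. As $\sigma_4\gg n^2$, (6) shows that
$$\hat\delta:=Z_{F_4^+}(\bar p)/Z_{F_4}(\bar p)=\delta+o_P(1).$$
For $m\ge3$ and $s\gg\theta_{m-1}$, it also shows that $\hat\sigma_m:=Z_{F_m}(\bar p)/\hat\delta^m=(1+o_P(1))\sigma_m$.

It remains to estimate $\sigma_2$. For the path $W$ with two edges, direct expansion gives $Z_W(\bar p)=Z_W(q)-\tau^2(n)_3$. By Lemma 1, $Z_W(q)=\delta^2\sigma_3+O_P(n^{3/2})=\hat\delta^2\hat\sigma_3+o_P(ns^2)$. Therefore
$$\hat\tau:=\Big|\frac{\hat\delta^2\hat\sigma_3-Z_W(\bar p)}{(n)_3}\Big|^{1/2}=(1+o_P(1))\,\tau.$$
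Take $\hat\sigma_2:=n^2\hat\tau/\hat\delta$, $\hat q:=\bar p-\hat\tau$ and $\hat p:=\hat q+\hat\delta$. ∎

## 11 Random symmetric matrices and remaining questions

As in [3, Section 11], we may replace the graph by a symmetric matrix whose independent off-diagonal entries have law $D_1$ inside clusters and $D_2$ between them. Suppose these laws are fixed and finitely supported, with means $p>q$. Lemma 1 uses only the means and a bound on the variances, so our upper bounds still hold when $\hat m_j$ is computed from star counts. The lower bounds hold whenever $D_2\ge rD_1$ pointwise: in Section 7, replace edges by samples from $D_1$ and non-edges by samples from $(D_2-rD_1)/(1-r)$.

Two questions remain. First, our reduction hides clusters among singletons, as does that of [8]. A vanishing fraction suffices for Theorems 2 and 3, but we have no lower bound under the promise that there are none. Second, we have not shown that the exponent $1/3$ is necessary for estimating $p$ in Theorem 4.

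## Appendix A: Proof of Lemma 2

We use the subsampling idea of [7] together with hypercontractivity, in the following form [12, Theorem 10.21]. If $h$ is a polynomial of degree at most $D$ in independent Bernoulli$(r)$ variables and $\kappa>2$, then $\|h\|_\kappa\le C\|h\|_2$, where $C$ depends only on $D,\kappa,r$.

**One clique.** Suppose the lemma fails for $g=1$. Then for infinitely many $N$ there are a test $f$ of size at most $N^a$ and a size $t\le N^{1/2-\epsilon}$ with
$$\gamma:=\mathrm E_{(t)}f>N^{-b},\qquad \mathrm E_0f<\gamma/N^2.$$
Let $\ell:=\lceil N^\epsilon\rceil$. We will detect a clique of size $\ell t$ in a graph $G$ on $\ell N$ vertices. This contradicts PC, since $\ell t\le2(\ell N)^{1/(2+2\epsilon)}$.

For an injection $\phi:[N]\to[\ell N]$, let $G_\phi$ be the induced subgraph labeled by $\phi$. Run the test on $G_\phi$ for $\lceil N^{3/2}/\gamma\rceil$ independent uniform injections, and accept if any run accepts. This takes polynomial size. If $G\sim\mathcal G(\ell N,r)$, we accept with probability $O(N^{-1/2})$.

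Now let $G$ contain a planted clique on a fixed set $S$. The number $|\phi^{-1}(S)|$ is hypergeometric, with mode $\lfloor(N+1)(\ell t+1)/(\ell N+2)\rfloor=t$. So it equals $t$ with probability at least $1/(N+1)$. By invariance, each run then accepts with probability at least $\rho(G)/(N+1)$, where
$$\rho(G):=\mathrm E\big[f(G_\phi)\ \big|\ G,\ \phi^{-1}(S)=[t]\big].$$
The mean of $\rho$ is $\gamma$. It suffices to show that $\mathrm{Var}\,\rho=o(\gamma^2)$. For then $\rho\ge\gamma/2$ a.s., and in that case all runs reject with probability $e^{-\Omega(\sqrt N)}$.

Let $f_1$ be the restriction of $f$ to graphs in which $[t]$ is a clique. Expand $f_1=\sum_H\hat f_1(H)\chi_H$ over sets $H$ of pairs, none of which lies inside $[t]$. Let $\phi,\psi$ be independent uniform injections with $\phi^{-1}(S)=\psi^{-1}(S)=[t]$. By orthogonality,
$$\mathrm{Var}\,\rho=\sum_{H,H'\ne\emptyset}\hat f_1(H)\hat f_1(H')\Pr[\phi(H)=\psi(H')].$$
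Given $H,\phi,\psi$, there is an $H'$ with $\phi(H)=\psi(H')$ only if $\phi(V(H))$ lies in the image of $\psi$. This has probability at most $\ell^{-v(H)}$. In that case $H'$ is unique, and it is the image of $H$ under a permutation preserving $[t]$, so $\hat f_1(H')=\hat f_1(H)$. Hence
$$\mathrm{Var}\,\rho\le\sum_{H\ne\emptyset}\ell^{-v(H)}\hat f_1(H)^2.$$

Fix an integer $v_0\ge(b+1)/\epsilon$. Since $\mathrm Ef_1^2\le\gamma$, the terms with $v(H)>v_0$ contribute at most $\ell^{-v_0}\gamma\le\gamma^2/N$.

Let $h$ be the part of $f_1$ with $v(H)\le v_0$. It has degree at most $v_0^2$. Take $\kappa:=3+2b/\epsilon$. Since $0\le f_1\le1$, Hölder's inequality and hypercontractivity give
$$\|h\|_2^2=\mathrm E[f_1h]\le\gamma^{1-1/\kappa}\|h\|_\kappa\le C\gamma^{1-1/\kappa}\|h\|_2.$$
Thus $\|h\|_2^2\le C^2\gamma^2N^\epsilon$. Every nonempty $H$ has $v(H)\ge2$, so these terms contribute at most $\ell^{-2}\|h\|_2^2=O(\gamma^2N^{-\epsilon})$. This proves the case $g=1$.

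**Several cliques.** Let $\mathbf t_i$ consist of the first $i$ entries of $\mathbf t$. The padded test $f^{\mathbf t_{i-1}}$ can be taken to act on $N-|\mathbf t_{i-1}|\ge N/2$ vertices. Apply the case $g=1$ to it, with $\epsilon/2$ and $b+2g+1$ in place of $\epsilon$ and $b$. By (3), for large $N$,
$$\mathrm E_{\mathbf t_i}f\le N^2\,\mathrm E_{\mathbf t_{i-1}}f+N^{-b-2g}.$$
Iterating at most $g$ times completes the proof. ∎
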